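\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\pil}{\mathrm{pil}}
\DeclareMathOperator{\dist}{dist}

\title{Batched Single-Index Bandits with Covariates:\\ The Price of an Unknown Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a batched single-index bandit, every arm's mean reward is an unknown Lipschitz function of one shared projection of the covariates, and rewards are revealed in $M$ batches. Arya and Song attain the one-dimensional regret $\tilde O(T^{\beta_M})$ given a pilot direction of accuracy about $T^{-1/3}$. Without a pilot, they assume a root-$n$ consistent index estimator and pay an additional $T^{2/3}$. We propose an algorithm that needs neither and has regret $\tilde O(T^{\theta_M})$ for an explicit exponent $\theta_M$. This exponent equals $\beta_M$ whenever the margin parameter satisfies $\alpha\le1/2$. For $\alpha>1/2$ it equals $\beta_M$ for small $M$ and $1/2$ for large $M$, with at most one transitional value of $M$ in between. New lower bounds show that the one-dimensional rate is not always attainable, even in fixed dimension. Once the dimension is logarithmic in $T$, the exponent $\theta_M$ is optimal, except possibly at transitional values $M\ge4$, where our upper and lower exponents differ by less than $0.004$. In the same dimensions, with a pilot of accuracy $\rho$ and order $\log\log T$ batches, the minimax regret is $\tilde\Theta(T^{(2-\alpha)/3}+\sqrt{T\rho^\alpha})$.
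\end{abstract}

\section{Introduction}

A clinical trial that runs in a few phases must assign treatments on the basis of patient covariates while seeing outcomes only between phases. Batched bandits with covariates model this situation \cite{PRCS,JM}. When the rewards are only assumed to be smooth, the optimal regret deteriorates quickly with the number $d$ of covariates \cite{RZ,PR,JM}. Arya and Song \cite{AS} therefore proposed a model in which all arms depend on the covariates through one shared linear index, each arm having its own unknown Lipschitz link.

Let $T$ be the horizon, $K$ the number of arms, $M$ the number of batches and $\alpha\in(0,1]$ the margin parameter. Put
\[
\gamma=\frac{1+\alpha}3,\qquad G_j=\sum_{l=0}^{j-1}\gamma^l\quad(G_0=0),\qquad \beta_M=\frac1{G_M}=\frac{1-\gamma}{1-\gamma^M}.
\]
The main theorem of \cite{AS} states that their BIDS algorithm has regret $\tilde O(K^{1-\beta_M}T^{\beta_M})$ if it is given the index direction up to an error of about $T^{-1/3}$. The exponent $\beta_M$ is optimal already for $d=1$. When no such pilot is given, they assume that the direction can be estimated at a parametric rate, and they obtain the exponent $\max\{2/3,\beta_M\}$. They leave two questions open: the minimax rate without a pilot, and the dependence of the regret on the accuracy of the pilot.

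\paragraph{Our Contributions}
For $M\ge2$ define
\begin{equation}\label{eq:theta}
\tau_M=\frac{2+\alpha\gamma^{M-2}}{3+\alpha G_{M-1}+\alpha\gamma^{M-2}},\qquad
\theta_M=\begin{cases}
\beta_M,&\alpha G_{M-1}\le1,\\
\tau_M,&\alpha G_{M-2}<1<\alpha G_{M-1},\\
1/2,&\alpha G_{M-2}\ge1.
\end{cases}
\end{equation}
We call the middle case \emph{transitional}. For each $\alpha$ it occurs for at most one $M$.
\begin{itemize}
\item \textbf{Regret without a pilot.} We obtain regret $\tilde O((dK)^{1-\theta_M}T^{\theta_M})$ with no pilot and no assumption that the direction can be estimated (Theorem~\ref{thm:nopilot}). This removes the pilot from the main theorem of \cite{AS} for every $M$ if $\alpha\le1/2$, and for every $\alpha$ if $M=2$. It strictly improves the exponent $\max\{2/3,\beta_M\}$ whenever $\beta_M<2/3$.
\item \textbf{Fundamental limits.} The two new exponents $1/2$ and $\tau_3$ cannot be improved when $d\ge2+\log T$. For $\alpha<1$, they are correct up to $O(1/d)$ in fixed dimension (Theorem~\ref{thm:lower}). The exponent $\tau_3$ reflects an interaction between batching and the unknown direction: in its range it exceeds both $\beta_3$ and $1/2$.
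\item \textbf{Pilot accuracy.} With a pilot of accuracy $\rho$ and order $\log\log T$ batches, we obtain regret $\tilde O(T^{1-\gamma}+\sqrt{T\rho^\alpha})$, with a matching lower bound for $d\ge2+\log T$. The accuracy needed for the one-dimensional rate is thus $T^{-(2\alpha-1)/(3\alpha)}$, which agrees with $T^{-1/3}$ only at $\alpha=1$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
 &$M=2$&$M=3$&$M=4$&$M=5$\\\hline
$\alpha=0.5$&0.667 (0.667)&0.571 (0.571)&0.533 (0.533)&0.516 (0.516)\\
$\alpha=0.8$&0.625 (0.625)&0.521 (0.510)&0.500 (0.460)&0.500 (0.434)\\
$\alpha=1$&0.600 (0.600)&0.500 (0.474)&0.500 (0.415)&0.500 (0.384)
\end{tabular}
\caption{The exponent $\theta_M$ without a pilot, with the known-direction exponent $\beta_M$ in parentheses. Without a pilot, the exponent of \cite{AS} is $2/3$ in every cell.}
\end{table}

\paragraph{Related literature}
Jiang and Ma \cite{JM} found the exponent $\beta_M$ for batched nonparametric bandits, and later the cost of not knowing $\alpha$ \cite{JM2}. Apart from \cite{AS}, the closest work is by Ma and Cai \cite{MC}. They allow arm-specific indices and attain the one-dimensional sequential rate with $O(\log T)$ epochs, under rank-monotonicity and nondegeneracy conditions that make the indices estimable at a parametric rate. Our lower bounds show that some additional condition is necessary for such a result. The methods of \cite{ABS,AO} estimate directions through Stein's identity, the latter for a shared monotone link. The papers \cite{Kang,DBG} treat a different model, with random arm features and one common link.

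Several of our ingredients are known. The sampling rule is a variant of inverse gap weighting \cite{AL,FR,SX}, with exponent $1+\alpha$ in place of $1$. Aggregating over a net of directions in single-index regression is due to Ga\"iffas and Lecu\'e \cite{GL}; see \cite{LS} for pointwise adaptation. We aggregate confidence bands, using defensive forecasting with second-guessing experts \cite{Vovk} and a multiplicative update as in \cite{CMS,GSE}. Our lower bounds use the bump constructions of \cite{RZ,JM} and the idea of hiding a good action in one of many regions \cite{FR,FRSX}. The main new steps are an inequality that propagates the whole error distribution from batch to batch (Lemma~\ref{lem:step}) and the single-index geometry of the lower bounds.

\section{Problem Setup}

The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\le T$, are i.i.d., where $T\ge3$, $K\ge2$ and $X_t\in\R^d$ has an unknown law $\P_X$. The mean rewards are
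\[
\E[Y_t^{(k)}\mid X_t=x]=g^{(k)}(x)=f^{(k)}(x^\top\beta_0),\qquad \|\beta_0\|=1,
\]
with unknown links $f^{(k)}$ and unknown direction $\beta_0$. Let $\Delta_k(x)=\max_lg^{(l)}(x)-g^{(k)}(x)$. Let $\Delta(x)$ be the smallest positive value among the $\Delta_k(x)$, or $0$ if there is none.

An $M$-batch policy fixes a grid $0=t_0\le t_1\le\dots\le t_M=T$ in advance. For $t\in(t_i,t_{i+1}]$, its action $A_t$ may depend on the covariates and independent random seeds of rounds $1,\dots,t$, and on the rewards $Y_s=Y_s^{(A_s)}$ with $s\le t_i$. Its regret is $\cR_T=\E\sum_{t\le T}\Delta_{A_t}(X_t)$. We work under Assumptions 1--3 of \cite{AS}, restated below.

\begin{assumption}[Smoothness]\label{a:lip}
Every $f^{(k)}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Margin]\label{a:margin}
$\P_X(0<\Delta(X)\le\delta)\le D_0\delta^\alpha$ for $0\le\delta\le\delta_0$, where $\alpha\in(0,1]$ and $\delta_0\in(0,1)$.
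\end{assumption}
\begin{assumption}[Rewards and covariates]\label{a:cov}
Rewards lie in $[-1,1]$, $\|X\|\le R_X$, and $\P_X$ is absolutely continuous. For each unit vector $v$ with $\|v-\beta_0\|\le R_0$, the law of $X^\top v$ is supported on an interval, on which its density lies in $[\underline c_X,\overline c_X]\subset(0,\infty)$.
\end{assumption}

A \emph{pilot of accuracy} $\rho\in[0,1]$ is a known unit vector $\beta_\pil$ with $\sin\angle(\beta_\pil,\beta_0)\le\rho$. The value $\rho=1$ means that there is no pilot. We write $\cR^*(T,M,\rho)$ for the minimax regret of $M$-batch policies over the instances that satisfy Assumptions~\ref{a:lip}--\ref{a:cov} and this constraint. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

\begin{remark}
Of the conditions on $\P_X$, the upper bounds use only boundedness and the lower density bound along $\beta_0$ itself. The lower-bound instances satisfy Assumption~\ref{a:cov} in full.
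\end{remark}

In the algorithm and its analysis we take $L=1$, which amounts to replacing $X$ by $LX$. With $U=X^\top\beta_0$ and $c_0=\min\{1,\underline c_X\}$, we then have
\begin{equation}\label{eq:mass}
\P(|U-u|<w)\ge c_0w\qquad\text{for $u$ in the support of $U$ and }0<w\le1.
\end{equation}

\section{BABS Algorithm for Batched Single-Index Bandits}

We call our procedure Batched Aggregation of Bands with Soft elimination (BABS).

\subsection{Background on BIDS}
BIDS refines nested bins along one fixed direction and permanently removes arms from each bin. The direction must therefore be accurate at the finest resolution before the first bin is formed, which causes the $T^{2/3}$ term. BABS never commits to a direction and never removes an arm. Its estimates may be badly wrong on a small set of covariates, and later batches can correct them there.

\subsection{Soft arm elimination}
Given estimates $\hat g_i^{(k)}$ and a scale $\eps_i$, put $\hat\Delta_{i,k}=\max_l\hat g_i^{(l)}-\hat g_i^{(k)}$. At covariate $x$, draw an arm $k$ uniformly and play it with probability
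\begin{equation}\label{eq:rule}
\pi_{i,k}(x)=\Big(\frac{\eps_i}{\eps_i\vee\hat\Delta_{i,k}(x)}\Big)^{1+\alpha}.
\end{equation}
Otherwise play the first arm that maximizes $\hat g_i^{(\cdot)}(x)$.

\subsection{Estimation of the rewards without an index estimate}\label{sec:est}
Let $\cN$ be a $1/(256TR_X)$-net of the unit sphere with $|\cN|\le(1+512TR_X)^d$, and set
\[
\lambda=12\log T,\qquad \Lambda=2^{22}(M+1)\lambda/c_0+2^{14}\log|\cN|=O((d+M)\log T).
\]
Relabel the observations of one batch as $(X_t,A_t,Y_t)_{t=1}^{2n}$.

\paragraph{Confidence bands}
For a unit vector $v$, a tolerance $\zeta\ge0$, a pair $(x,k)$ and a power of two $w\in[1/(128T),1]$, define the window
\[
\mathcal S=\{t\le n:\ A_t=k,\ |v^\top(X_t-x)|\le w+\zeta\}
\]
and the radius $w+2\zeta+\sqrt{\lambda/|\mathcal S|}$. Choose $w$ to minimize this radius. Let $I_{v,\zeta}(x,k)$ be the closed interval of that radius around the average reward in $\mathcal S$, intersected with $[-1,1]$. If all windows are empty, it is $[-1,1]$. Write $I_v=I_{v,1/(128T)}$ for $v\in\cN$, and $I_\pil=I_{\beta_\pil,3R_X\rho}$.

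\paragraph{Aggregation}
Let $\Pi_I$ denote projection onto an interval $I$, and put $D_v(y;x,k)=\Pi_{I_v(x,k)}(y)-y$. Start from weights $W_{n+1}(v)=1$. For $t=n+1,\dots,2n$, let $y_t(x,k)$ be the smallest $y\in[-1,1]$ such that
\begin{equation}\label{eq:balance}
\sum_{v\in\cN}W_t(v)D_v(y;x,k)=0.
\end{equation}
It exists because the left side is continuous, nonnegative at $-1$ and nonpositive at $1$. With $\hat y_t=y_t(X_t,A_t)$, update
\[
W_{t+1}(v)=W_t(v)\big\{1+\tfrac18D_v(\hat y_t;X_t,A_t)(Y_t-\hat y_t)\big\}.
\]
The factor in braces lies in $[1/2,3/2]$. Finally, put
\begin{equation}\label{eq:estimator}
\tilde g^{(k)}(x)=\frac1n\sum_{t=n+1}^{2n}y_t(x,k),\qquad \hat g^{(k)}(x)=\Pi_{I_\pil(x,k)}\big(\tilde g^{(k)}(x)\big).
\end{equation}

\begin{algorithm}[ht]
\caption{BABS}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $S\in[1,T]$, scales $\eps_0=1$ and $\eps_1,\dots,\eps_{M-1}\in[1/T,1]$, pilot $(\beta_\pil,\rho)$.
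\State Set $n_i=\lceil K\Lambda S\eps_i^{-(1+\alpha)}\rceil$ and $t_{i+1}=\min\{T,t_i+2n_i\}$ for $0\le i\le M-2$, and $t_M=T$.
\State Set $\hat g_0^{(k)}\equiv0$ for all $k$.
\For{$i=0,\dots,M-1$}
\State In rounds $t_i+1,\dots,t_{i+1}$, play the rule \eqref{eq:rule}.
\State If $t_{i+1}=T$, stop. Otherwise compute $\hat g_{i+1}$ from this batch by \eqref{eq:estimator}.
\EndFor
\end{algorithmic}
\end{algorithm}

Without a pilot, take any unit vector and $\rho=1$. Like BIDS, the algorithm uses $\alpha$ and the class constants. Its running time is $T^{O(d)}$.

\section{Regret bounds}\label{sec:results}

We first state the lower bounds and then the guarantees for BABS. All proofs are in the supplement.

\subsection{Fundamental limits}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $C_*$ such that the following hold if $L,D_0,R_X,\overline c_X\ge C_*$ and $R_0,\underline c_X\le1/C_*$. Here $T\ge T_0$, and $T_0$ and $c>0$ depend only on $\alpha$.
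\begin{enumerate}
\item[(a)] For all $d$, $M$ and $\rho$, $\ \cR^*(T,M,\rho)\ge cT^{\beta_M}$.
\item[(b)] For all $M$, if $d\ge2+\log T$, then $\cR^*(T,M,\rho)\ge c\sqrt{T\rho^\alpha}$. If $\alpha<1$, then for all $d\ge3$,
\[
\cR^*(T,M,1)\ge cT^{\frac12-\frac1{(1-\alpha)(d-2)}}.
\]
\item[(c)] Let $\alpha\ge\sqrt7-2$ and $252\le d\le T^{1/50}$. If $d\ge2+\log T$ or $(1-\alpha)(d-2)\ge16$, then
\[
\cR^*(T,3,1)\ge\frac cd\,T^{\tau_3-\frac5{d-2}},\qquad \tau_3=\frac{6+\alpha+\alpha^2}{9+5\alpha+2\alpha^2}.
\]
\end{enumerate}
\end{theorem}

The rate in (a) is known \cite{JM,AS}. We prove it because (b) and (c) reuse the argument. Note that $M=3$ is transitional exactly when $\sqrt7-2<\alpha<1$, and that $T^{-5/(d-2)}\ge e^{-5}$ when $d\ge2+\log T$.

Part (b) uses many small regions of the covariate space on which one arm is inferior. Tilting the direction makes that arm optimal on any single region and leaves the other rewards essentially unchanged. The learner must either search all the regions or risk missing one.

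In part (c), the tilt sends one region to a range of index values that no other covariates reach. The first batch is too short to find this region. The second batch cannot afford to sample every region heavily, so the link on that range is still poorly known in the third.

\subsection{Regret upper bounds}

We measure the error after batch $i$ relative to the gaps:
\[
Z_i(x)=\max_k\big\{|\hat g_i^{(k)}(x)-g^{(k)}(x)|-\tfrac14\Delta_k(x)\big\}\in[0,2],\qquad q_i(h)=\P(Z_i(X)>h).
\]
The probability is over the data and an independent $X\sim\P_X$. Note that $q_0(1)=0$. Both upper bounds follow from one inequality.

\begin{lemma}[Error propagation]\label{lem:step}
Suppose that $t_{i+1}<T$. If $h\ge\eps_i$, $0<h'\le h$ and $h^{1+\alpha}\le Sh'^3$, then
\[
q_{i+1}(h')\le\Big(1+\frac2M\Big)q_i(h)+\frac{h^{1+\alpha}}{Sh'^2}\one\{h'<384R_X\rho\}+T^{-2}.
\]
\end{lemma}

The condition $h^{1+\alpha}\le Sh'^3$ is the cost of estimating a one-dimensional link. The middle term bounds the mass of the covariates that are misjudged because the direction is unknown.

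Below, $\bar T=T/(K\Lambda)$, and $C$ depends only on $\alpha,L,D_0,\delta_0,R_X,\underline c_X$. We assume $\bar T\ge1$, since otherwise the stated bounds hold for every policy.

\paragraph{Regret analysis with a pilot}
Choose
\begin{equation}\label{eq:sched1}
S=\max\big\{\bar T^{1-\gamma},\sqrt{\bar T\rho^\alpha}\big\},\qquad \eps_i^{1+\alpha}=(S/\bar T)^{1-(4/5)^i}.
\end{equation}

\begin{theorem}\label{thm:pilot}
Under Assumptions~\ref{a:lip}--\ref{a:cov}, for every $M\ge2$ and $\rho\in[0,1]$, BABS with \eqref{eq:sched1} satisfies
\[
\cR_T\le CM^2(\log T)\,T^{(4/5)^{M-1}}\Big\{(K\Lambda)^\gamma T^{1-\gamma}+\sqrt{K\Lambda T\rho^\alpha}\Big\}.
\]
The factor $T^{(4/5)^{M-1}}$ is at most $e$ once $M\ge1+5\log\log T$.
\end{theorem}

\paragraph{Regret analysis without a pilot}
Choose $S=\bar T^{\theta_M}$ and $\eps_i=S^{-e_i}$, where $e_0=0$ and, for $i\ge1$,
\begin{equation}\label{eq:sched2}
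e_i=\min\Big\{\frac{G_i}3,\ \tilde e_i,\ \frac1{1+\alpha}\Big\},\qquad \tilde e_i=\frac{3+\alpha G_{i-1}}{6+3\alpha\gamma^{i-1}}.
\end{equation}

\begin{theorem}\label{thm:nopilot}
Under Assumptions~\ref{a:lip}--\ref{a:cov}, for every $M\ge2$, BABS with \eqref{eq:sched2} and no pilot satisfies
\[
\cR_T\le CM^2(\log T)\,(K\Lambda)^{1-\theta_M}\,T^{\theta_M}.
\]
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor:rates}
Let the class constants be as in Theorem~\ref{thm:lower}, let $M\ge2$, and let $d,K,M$ be bounded by a fixed power of $\log T$.
\begin{enumerate}
\item[(i)] If $\alpha G_{M-1}\le1$, then $\cR^*(T,M,\rho)=\tilde\Theta(T^{\beta_M})$ for every $\rho$.
\item[(ii)] If $d\ge2+\log T$, then $\cR^*(T,M,1)=\tilde\Theta(T^{\theta_M})$, except possibly when $M\ge4$ is transitional. That case requires $1/2<\alpha<\sqrt7-2$, and there the upper and lower exponents differ by less than $0.004$.
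\item[(iii)] If $d\ge2+\log T$ and $M\ge1+5\log\log T$, then $\cR^*(T,M,\rho)=\tilde\Theta(T^{1-\gamma}+\sqrt{T\rho^\alpha})$.
\end{enumerate}
\end{corollary}

\begin{remark}[When a root-$n$ index estimator exists]
The $T^{2/3}$ bound of \cite{AS} additionally assumes that $n$ uniformly allocated rounds give the direction up to an error $\tilde O(n^{-1/2})$, with probability $1-1/T$. Parts (b) and (c) of Theorem~\ref{thm:lower} do not concern that smaller class. On it, one can spend a first batch of $T^{2/(4+\alpha)}$ rounds on the estimator and apply Theorem~\ref{thm:pilot} with $\rho=\tilde O(T^{-1/(4+\alpha)})$. For fixed $d$ and $K$, this gives regret $\tilde O(T^{1-\gamma}+T^{2/(4+\alpha)})$ in $O(\log\log T)$ batches. This is the one-dimensional rate for all $\alpha\le\sqrt3-1$.
\end{remark}

\section{Conclusion}

In fixed dimension, not knowing the shared direction costs only logarithmic factors when $\alpha G_{M-1}\le1$. Beyond this threshold it can cost a power of $T$, and with three batches the optimal exponent can exceed both the known-direction exponent and the sequential one.

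Three questions remain open. The first is the exact exponent at transitional values $M\ge4$. The second is the exact exponent for a given fixed $d$ beyond the threshold; in particular, our new lower bounds say nothing for $\alpha=1$ and fixed $d$. The third is computational. BABS searches a net of the sphere, and we do not know whether its guarantees can be obtained in time polynomial in $d$.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Table of notation}
\begin{center}
\begin{tabular}{ll}
$\beta_M,\tau_M,\theta_M$&known-direction, transitional and pilot-free exponents\\
$\Delta_k,\ \hat\Delta_{i,k},\ \Delta$&gap of arm $k$, its estimate, smallest positive gap\\
$S,\ \eps_i,\ \Lambda,\ \bar T$&budget, scales, sample-size factor, $T/(K\Lambda)$\\
$\cN,\ v_0$&net of directions, its point nearest to $\beta_0$\\
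$I_v,\ I_\pil$&confidence bands\\
$Z_i,\ q_i$&relative error and its tail probability
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a policy and let $R$ be its worst-case regret over the class. After a rotation, the pilot is $(1,0,\dots,0)$.

\paragraph{Common constructions}
Write $x=(s,z)\in\R\times\R^{d-1}$ and $\iota_\vartheta(x)=s+\vartheta^\top z$. Call a finite measure \emph{regular} if it is absolutely continuous, is supported in the ball of radius $2$, and for every $\|\vartheta\|\le2$ its image under $\iota_\vartheta$ is supported on $[-1,1]$ with density in $[1/6,4]$. Its total mass then lies in $[1/3,8]$. We take its normalization as $\P_X$, so that these densities lie in $[1/48,12]$.

Rewards take the values $\pm1$. Arm $2$ has mean $F(\iota_\vartheta(x))$ with $\|\vartheta\|\le1$, and all other arms have mean $0$. Each $F$ below is $1$-Lipschitz, is bounded by $1/2$ in absolute value, and satisfies
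\begin{equation}\label{eq:leb}
\mathrm{Leb}\{0<|F|\le\delta\}\le500\,\delta^\alpha\qquad(0<\delta\le1).
\end{equation}
Such an instance satisfies Assumptions~\ref{a:lip}--\ref{a:cov} with universal constants. Indeed, $\beta_0$ is proportional to $(1,\vartheta)$ and the link is $\sqrt2$-Lipschitz. Every unit vector within $1/4$ of $\beta_0$ has first coordinate at least $1/\sqrt5$, so it is proportional to some $(1,\vartheta')$ with $\|\vartheta'\|\le2$.

We use the chain rule for the Kullback--Leibler (KL) divergence and Pinsker's inequality. The KL divergence between $\pm1$ variables with means $a,a'\in[-1/2,1/2]$ is at most $2(a-a')^2$.

Let $V$ be uniform on the unit ball of $\R^{d-1}$. Let $\phi$ be a piecewise linear, $\frac14$-Lipschitz function on $[-1,1]$ that is positive inside and zero at $\pm1$. The \emph{backbone} $\nu_\phi$ is the image of $\mathrm{Leb}_{[-1,1]}\otimes\mathrm{Law}(V)$ under $(s,V)\mapsto(s,\phi(s)V)$. For fixed $V$ and $\|\vartheta\|\le2$, the map $s\mapsto s+\phi(s)\vartheta^\top V$ is a bijection of $[-1,1]$ with slope in $[1/2,3/2]$. So, given $V$, the image under $\iota_\vartheta$ has density in $[2/3,2]$. In particular $\nu_\phi$ is regular.

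For $d\ge3$ put $\sigma=T^{-1/(d-2)}$. A maximal $\sigma$-separated subset of the unit ball of $\R^{d-2}$ has at least $\sigma^{-(d-2)}=T$ points, by comparison of volumes. Lifting it to a hemisphere gives unit vectors $z_1,\dots,z_T\in\R^{d-1}$ with
\begin{equation}\label{eq:code}
\|z_i-z_j\|\ge\sigma,\qquad 1-z_i^\top z_j\in[\sigma^2/2,2]\qquad(i\ne j).
\end{equation}
If $d\ge2+\log T$, then $\sigma\ge1/e$ and $8\sigma^2\ge1$.

For $0<w\le1/2$ put $n_w=\lfloor w^{\alpha-1}\rfloor$ and $\eta=n_ww\in[w^\alpha/2,w^\alpha]$. Split $[-\eta,\eta]$ into intervals $H_1,\dots,H_{n_w}$ of length $2w$. Let $\psi_l(u)=\dist(u,H_l^c)$, and $\Psi_\omega=\sum_l\omega_l\psi_l$ for $\omega\in\{\pm1\}^{n_w}$. Then
\begin{equation}\label{eq:tents}
\mathrm{Leb}\{0<|\Psi_\omega|\le\delta\}\le2n_w\min\{\delta,w\}\le2\delta^\alpha.
\end{equation}

\begin{lemma}\label{lem:assouad}
Fix a regular measure, a vector $\|\vartheta\|\le1$ and a function $F_0$ that vanishes on $[-\eta,\eta]$. Suppose that the instances $\P_\omega$ with $F=F_0+\Psi_\omega$ belong to the class. Let $N$ count the pulls of arm $2$ up to time $t_i$ with $|\iota_\vartheta(X_t)|\le\eta$. If $\P_\omega(N\le n_w/(512w^2))\ge3/4$ for all $\omega$, then $R\ge t_{i+1}w^{1+\alpha}/768$.
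\end{lemma}

\begin{proof}
Fix $t\le t_{i+1}$ and let $t'\le t_i$ be the last grid point strictly before $t$. Put $m_0=1/(256w^2)$. Let $E_l$ be the event that, up to time $t'$, arm $2$ is pulled at most $m_0$ times with index in $H_l$. When $N\le n_wm_0/2$, at least half of the $E_l$ occur. So the average of $\P_\omega(E_l)$ over $l$ and $\omega$ is at least $3/8$.

Fix $l$ and all signs except $\omega_l$, and let $P_\pm$ be the laws of the history up to $t'$ for $\omega_l=\pm1$. Define $\tilde P_\pm$ by giving mean zero to the pulls of arm $2$ in $H_l$ after the first $\lfloor m_0\rfloor$. Then $\tilde P_\pm=P_\pm$ on $E_l$. Also $\mathrm{KL}(\tilde P_+,\tilde P_-)\le8m_0w^2=1/32$, so their total variation distance is at most $1/8$. Hence
\[
\int\min\{dP_+,dP_-\}\ge\tfrac12\{P_+(E_l)+P_-(E_l)\}-\tfrac18,
\]
and this overlap averages to at least $1/4$.

The covariates and seeds after $t'$ are independent of the history and have the same law under both signs. So, given $X_t=x$ with index in $H_l$, the two probabilities of a suboptimal action sum to at least the overlap. A suboptimal action costs $\psi_l(\iota_\vartheta(x))$, and $\E\psi_l(\iota_\vartheta(X))\ge w^2/48$. The regret of round $t$, averaged over $\omega$, is therefore at least $n_ww^2/384\ge w^{1+\alpha}/768$.
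\end{proof}

\paragraph{Part (a)}
Use $\nu_\phi$ with $\phi(s)=(1-|s|)/4$, and take $\vartheta=0$, $F_0=0$ and $w=(2048(t_i\vee1))^{-1/3}$. Since $\E_\omega N\le t_in_ww$, Markov's inequality gives the hypothesis of Lemma~\ref{lem:assouad}. Thus, for a universal $C_1$,
\begin{equation}\label{eq:grid}
t_{i+1}\le C_1R\,(t_i\vee1)^\gamma\qquad(0\le i<M).
\end{equation}
The first nonempty batch gives $C_1R\ge1$. By induction $t_i\le(C_1R)^{G_i}$, and $i=M$ proves (a).

\paragraph{Part (b)}
We may assume $\rho>0$. We show that $R\ge cB$, with $B=\sigma\sqrt{T\kappa^\alpha}$, for every $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\kappa^{1-\alpha}\le8\sigma^2,\qquad \kappa\le\sigma^2\rho/64,\qquad \kappa^\alpha\le10^{-3}.
\end{equation}
The two claims follow by taking $\kappa=10^{-3/\alpha}\rho$ and $\kappa=10^{-3/\alpha}\sigma^{2/(1-\alpha)}$, respectively.

If $\kappa B<1$, then $B^2\le T\kappa^\alpha\le TB^{-\alpha}$. Hence $B\le T^{1/(2+\alpha)}\le T^{1-\gamma}\le T^{\beta_M}$, and (a) suffices. Assume therefore $\kappa B\ge1$, and set
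\[
J=\lceil32\kappa B\rceil\le T,\qquad b=8\kappa/\sigma^2,\qquad n=\lfloor8\sigma^2\kappa^{\alpha-1}\rfloor\ge1,\qquad \xi=\kappa/T.
\]
Then $nb\le64\kappa^\alpha$ and $b/\rho\le1/8$. With $\mathcal H=\bigcup_{l=1}^n[3lb,3lb+\kappa]$, define
\[
F(u)=\big(2\kappa-\dist(u,\mathcal H)\big)_+-\big(\kappa-\dist(u,[0,3(n+1)b])\big)_+.
\]
This function is $1$-Lipschitz, $|F|\le\kappa$, and
\begin{equation}\label{eq:Fvals}
F(u)=\kappa,\qquad F(u-r)=-\kappa\qquad(u\in\mathcal H,\ 4\kappa\le r\le2b).
\end{equation}
The set in \eqref{eq:leb} has measure at most $(4n+2)\delta\le48\delta^\alpha$ if $\delta<\kappa$, and at most $7nb\le448\delta^\alpha$ otherwise.

For $j\le J$, let $\nu_j$ be the image of $\mathrm{Leb}_{\mathcal H}\otimes\mathrm{Law}(V)$ under
\[
(u,V)\mapsto\big(u-b,\ (b/\rho)z_j+\xi V\big),
\]
and let $\cC_j$ be its support. Take $\phi(s)=\xi(1-|s|)$ and $\nu=\nu_\phi+J^{-1}\sum_j\nu_j$. For $\|\vartheta\|\le2$, the image of each $\nu_j$ under $\iota_\vartheta$ lies in $[-1,1]$ and has density at most $1$, so $\nu$ is regular. The sets $\cC_j$ are disjoint from each other and from the backbone, and
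\[
\P_X(\cC_j)=\frac{n\kappa}{J(2+n\kappa)}\ge\frac{\sigma^2\kappa^\alpha}J.
\]

Let $\P_0$ and $\P_j$ be the instances with this $F$ and with $\vartheta=0$ and $\vartheta=\rho z_j$. All of them respect the pilot accuracy. On $\cC_i$ we have $\iota_0=u-b$, while $\iota_{\rho z_j}$ is within $\xi$ of $u-b(1-z_i^\top z_j)$. By \eqref{eq:code} and \eqref{eq:Fvals}, the mean of arm $2$ has three properties. Under $\P_0$ it is $-\kappa$ on every $\cC_i$. Under $\P_j$ it is at least $\kappa/2$ on $\cC_j$. Off $\cC_j$, its values under $\P_0$ and $\P_j$ differ by at most $\xi$.

By the first property, there is a $j$ such that the expected number of pulls of arm $2$ in $\cC_j$ under $\P_0$ is at most $R/(\kappa J)$. If $R\le B$, the KL divergence from $\P_0$ to $\P_j$ over the whole trajectory is at most $8\kappa R/J+2T\xi^2\le1/2$. The total variation distance is then at most $1/2$. Since $X_t$ is independent of the past, for $x\in\cC_j$,
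\[
\P_0(A_t=2\mid X_t=x)+\P_j(A_t\ne2\mid X_t=x)\ge1/2.
\]
Adding the regrets under the two instances gives $2R\ge T\P_X(\cC_j)\kappa/4\ge\kappa B^2/(4J)\ge B/132$.

\paragraph{Part (c)}
Put $Q=9+5\alpha+2\alpha^2\le16$ and
\[
B=T^{\tau_3},\qquad \kappa=T^{-(3-\alpha)/Q},\qquad w=T^{-(3+\alpha)/Q}\le\kappa.
\]
These choices satisfy
\begin{equation}\label{eq:three}
Bw^\alpha\kappa^2=1,\qquad Bw^3=\kappa^{1+\alpha},\qquad Tw^{1+\alpha}=B.
\end{equation}
With $\eta=n_ww$ as above, set
\[
b=96\kappa^\alpha,\quad \ell=\frac{\sigma^2b}{24},\quad \mu=\frac{51\sqrt d\,\eta}{\sigma^2},\quad \xi=\frac\kappa T,\quad
J=\Big\lfloor\frac{\sigma\ell}{8\sqrt d\,\mu}\Big\rfloor=\Big\lfloor\frac{\sigma^5\kappa^\alpha}{102\,d\eta}\Big\rfloor.
\]
We have $(\kappa/w)^\alpha=T^{2\alpha^2/Q}\ge T^{1/20}$ and $\sigma^5/d\ge T^{-1/25}$. So for large $T$ we have $1\le J\le T$, $\eta\le\mu\le\ell$ and $b\le1/4$. Since $\kappa\le T^{-1/8}$, either hypothesis on $d$ gives $\kappa^{1-\alpha}\le8\sigma^2$, that is, $\kappa\le2\ell$.

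\emph{The covariate law.} Let
\[
\phi(s)=\max\big\{\xi(1-|s|),\ \min\{\ell,(6\ell-|s|)/4\}\big\}.
\]
Thus $\phi\le\ell$ everywhere, $\phi=\ell$ on $[-2\ell,2\ell]$, and $\phi\le\xi$ outside $[-6\ell,6\ell]$. Let $\nu_0$ be $\nu_\phi$ with the slabs $\{|\iota_{z_j}|\le\eta\}$, $j\le J$, removed. For $j\le J$, let $\nu_j$ be the image of $\mathrm{Leb}_{[-\mu,\mu]}\otimes\mathrm{Law}(V)$ under
\[
(u,V)\mapsto(u-z_j^\top z,\ z),\qquad z=bz_j+\ell V.
\]
On its support $\cC_j$,
\begin{equation}\label{eq:needle}
\iota_\vartheta=u+(\vartheta-z_j)^\top(bz_j+\ell V).
\end{equation}

We claim that $\nu=\nu_0+\sum_{j\le J}\nu_j$ is regular. It is absolutely continuous and supported in the ball of radius $2$. Fix $\|\vartheta\|\le2$. The value \eqref{eq:needle} lies in $[-4b,4b]\subset[-1,1]$. For $y\in[-1,1]$ put
\[
a_j=\P\big(|y+\ell(z_j-\vartheta)^\top V|\le\eta\big),\qquad
a_j'=\P\big(|y-(\vartheta-z_j)^\top(bz_j+\ell V)|\le\mu\big).
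\]
The image of $\nu_j$ has density $a_j'$ at $y$. A backbone point in slab $j$ has $|s|\le2\ell$ and so $\phi(s)=\ell$. If this point has $\iota_\vartheta=y$, then $\iota_{z_j}=y+\ell(z_j-\vartheta)^\top V$. Conditioning on $V$, we see that the density of the image of $\nu_0$ at $y$ lies between $\frac23(1-\sum_ja_j)$ and $2$.

One coordinate of $V$ has density at most $\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(\frac d2))\le\sqrt d/2$. Hence, for all $v\ne0$, $y'$ and $r>0$,
\begin{equation}\label{eq:anti}
\P(|v^\top V-y'|\le r)\le\sqrt d\,r/\|v\|.
\end{equation}
All indices $j$ but at most one have $\|\vartheta-z_j\|\ge\sigma/2$, and for these \eqref{eq:anti} gives $a_j,a_j'\le1/(4J)$. The total density is therefore at most $2+\frac14+1\le4$. It is at least $\frac23\cdot\frac14=\frac16$ unless the exceptional $j$ has $a_j>1/2$. In that case the symmetry of $V$ forces $|y|\le\eta$, and \eqref{eq:anti} forces $\|\vartheta-z_j\|\le2\sqrt d\,\eta/\ell$. Then
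\[
|y|+\|\vartheta-z_j\|(b+\ell)\le\eta+50\sqrt d\,\eta/\sigma^2\le\mu,
\]
so $a_j'=1$. This proves the claim. It also follows that $\P_X(\cC_j)\le6\mu$, once we know that the supports are disjoint, which is checked next.

\emph{The instances.} By \eqref{eq:code} and \eqref{eq:needle}, on $\cC_j$ we have $|\iota_{z_j}|\le\ell$, while $\iota_0$ and $\iota_{z_i}$ for $i\ne j$ lie in $[-3b,-9\ell]$. So the sets $\cC_j$ are disjoint. They also miss the backbone, because $\|z\|\ge b-\ell>\ell$ on them. Moreover, $\{|\iota_{z_j}|\le\eta\}\subset\cC_j$ up to a $\P_X$-null set. Put
\[
F_0(u)=-\big(\kappa-\dist(u,[-3b,-9\ell])\big)_+,
\]
which vanishes for $u\ge-7\ell$. The set $\{0<|F_0|\le\delta\}$ has measure $2\delta$ if $\delta<\kappa$, and at most $290\delta^\alpha$ otherwise. With \eqref{eq:tents}, this gives \eqref{eq:leb} for $F_0$ and for $F_0+\Psi_\omega$. Let $\P_0$ be the instance with $(\vartheta,F)=(0,F_0)$, and let $\P_{j,\omega}$ be the one with $(\vartheta,F)=(z_j,F_0+\Psi_\omega)$.

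We compare the means of arm $2$ under $\P_0$ and $\P_{j,\omega}$. On $\cC_j$ they differ by at most $2\kappa$. On $\cC_i$, $i\ne j$, both equal $-\kappa$. On the remaining backbone $\Psi_\omega(\iota_{z_j})=0$; there both means vanish if $|s|\le6\ell$, and they differ by at most $\xi$ otherwise.

\emph{The regret.} Suppose $R\le c_1B\sigma^5/d$, where $c_1>0$ is a small universal constant. Let $N_j$ count the pulls of arm $2$ in $\cC_j$ up to time $t_2$. Each such pull costs $\kappa$ under $\P_0$. So for some $j$, using $J\ge\sigma^5\kappa^\alpha/(204\,dw^\alpha)$ and \eqref{eq:three},
\[
\E_0N_j\le\frac R{\kappa J}\le\frac{204c_1Bw^\alpha}{\kappa^{1+\alpha}}=204c_1w^{\alpha-3}\le\frac{408c_1n_w}{w^2}.
\]
For small $c_1$, Markov's inequality gives $\P_0(N_j>n_w/(512w^2))\le1/8$.

The count $N_j$ depends on the rewards only through the first batch, and $t_1\le C_1R$ by \eqref{eq:grid}. The KL divergence from $\P_0$ to $\P_{j,\omega}$ over that batch is at most
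\[
2t_1(24\mu\kappa^2+\xi^2)\le48\cdot51\,C_1c_1Bw^\alpha\kappa^2+2/T\le1/32
\]
for small $c_1$ and large $T$. Hence $\P_{j,\omega}(N_j>n_w/(512w^2))\le1/4$ for every $\omega$. Lemma~\ref{lem:assouad} with $i=2$ gives $R\ge Tw^{1+\alpha}/768=B/768$. This is a contradiction if $c_1<1/768$. Therefore $R>c_1B\sigma^5/d$, which is (c). \qed

\subsection{Proof of Lemma~\ref{lem:step}}

The proof uses Lemmas~\ref{lem:valid}--\ref{lem:cover} below. By the definition of $Z_i$, the value $\max_l\hat g_i^{(l)}$ is within $Z_i$ of $\max_lg^{(l)}$. Therefore
\begin{equation}\label{eq:gaps}
\tfrac34\Delta_k-2Z_i\le\hat\Delta_{i,k}\le\tfrac54\Delta_k+2Z_i.
\end{equation}
We may assume $h'\le2$. The hypotheses imply $h'^{2-\alpha}\ge1/S$, so $h'\ge1/T$.

Condition on the first $i$ batches. Batch $i+1$ then consists of $2n$ i.i.d.\ observations, where $n=n_i$, with action probabilities $p(k\mid x)\ge\pi_{i,k}(x)/K$. Let $B=\{Z_i>h\}$, and let $B^+\supset B$ be the set given by Lemma~\ref{lem:cover}.

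Fix an arm $k$ and a point $x\notin B^+$ in the support of $\P_X$. Put
\[
u=x^\top\beta_0,\qquad a=h'\vee\Delta_k(x)\le2,\qquad s=h\vee\Delta_k(x).
\]
We have $1\le s/h\le a/h'$ and $1+\alpha\le2$. Hence
\begin{equation}\label{eq:ratio}
\frac{s^{1+\alpha}}{a^3}\le\frac{h^{1+\alpha}}{h'^3}\le S,\qquad \frac{s^{1+\alpha}}{a^2}\le\frac{h^{1+\alpha}}{h'^2}.
\end{equation}
If $|\hat g_{i+1}^{(k)}(x)-g^{(k)}(x)|\le a/4$ for every $k$, then $Z_{i+1}(x)\le h'$. We bound the probability that this fails.

\paragraph{The relevant bands are short}
Choose a power of two $w\in[a/128,a/64]$. The gap $\Delta_k$ is $2$-Lipschitz in the index. So if $x'\notin B$ and $|x'^\top\beta_0-u|<w$, then \eqref{eq:gaps} gives $\hat\Delta_{i,k}(x')\le\frac54(\Delta_k(x)+2w)+2h\le4s$. As $s\ge\eps_i$,
\begin{equation}\label{eq:rate}
np(k\mid x')\ge\frac{\Lambda S}{16s^{1+\alpha}}.
\end{equation}
By \eqref{eq:mass} and Lemma~\ref{lem:cover}, these points $x'$ have mass at least $c_0w/(M+1)$. Let $m^*$ count the rounds $t\le n$ with $A_t=k$ and $|X_t^\top\beta_0-u|<w$. By \eqref{eq:ratio} and the choice of $\Lambda$,
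\[
\E m^*\ge\frac{c_0w}{M+1}\cdot\frac\Lambda{16a^3}\ge\frac{2^{11}\lambda}{a^2}.
\]
By Chernoff's bound, $m^*\ge2^{10}\lambda/a^2$ except with probability $e^{-64\lambda}$.

Suppose that this holds for all $k$ and that the event $\mathcal E$ of Lemma~\ref{lem:valid} occurs. For each $x$, this fails with probability at most $Ke^{-64\lambda}+T^{-4}\le T^{-2}$, since $K\le n\le T$. By \eqref{eq:tol}, the windows with parameter $w$ for $v_0$ and for the pilot both contain these $m^*$ rounds. Their radii are thus at most $a/64+2\zeta+a/32$. Consequently $I_{v_0}(x,k)$ has length at most $a/8$. So does $I_\pil(x,k)$ if $h'\ge384R_X\rho$.

\paragraph{The estimate is close to these bands}
If $h'\ge384R_X\rho$, the error is at most $a/8$, because $I_\pil(x,k)$ contains both $g^{(k)}(x)$ and $\hat g_{i+1}^{(k)}(x)$.

In general, projecting onto $I_\pil(x,k)$ does not increase the error. An error above $a/4$ therefore requires $\dist(\tilde g^{(k)}(x),I_{v_0}(x,k))>a/8$. By \eqref{eq:rate} at $x'=x$ and by \eqref{eq:ratio}, this implies
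\[
\Xi(x):=\sum_lnp(l\mid x)\dist\big(\tilde g^{(l)}(x),I_{v_0}(x,l)\big)^2>\frac{\Lambda Sh'^2}{2^{10}h^{1+\alpha}}.
\]
By Lemma~\ref{lem:agg} and Markov's inequality, the probability that $\mathcal E$ occurs and this inequality holds at $X$ is at most
\[
\frac{2^{14}\log|\cN|}\Lambda\cdot\frac{h^{1+\alpha}}{Sh'^2}\le\frac{h^{1+\alpha}}{Sh'^2}.
\]
Add $\P_X(B^+)\le(1+2/M)\P_X(B)$ and $T^{-2}$, and average over the first $i$ batches. \qed

\subsection{Proof of Theorem~\ref{thm:pilot}}

Note that $1\le S\le\bar T$. Put $\chi_i=(\bar T/S)^{(4/5)^i}\ge1$ and $r_i=\eps_i^{1+\alpha}=\chi_iS/\bar T$. Then $r_i/r_{i+1}=\chi_{i+1}^{1/4}$. We show by induction that, whenever $t_i<T$,
\[
q_i(h)\le\Gamma_ir_i/h\quad(h\ge\eps_i),\qquad\text{where }\Gamma_0=0,\quad \Gamma_{i+1}=(1+2/M)\Gamma_i+(384R_X)^\alpha+1.
\]
This is clear for $i=0$, and for $h>2$. Let $h'\in[\eps_{i+1},2]$ and take $h=\chi_{i+1}^{1/4}h'$. Then $h\ge\eps_i$, $h\ge h'$ and $r_i/h=r_{i+1}/h'$.

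Since $(2-\alpha)/(1+\alpha)=(1-\gamma)/\gamma\ge1/2$ and $S\ge\bar T^{1-\gamma}$,
\[
Sh'^{2-\alpha}\ge S(\chi_{i+1}S/\bar T)^{(1-\gamma)/\gamma}\ge\chi_{i+1}^{1/2}\ge(h/h')^{1+\alpha}.
\]
So Lemma~\ref{lem:step} applies. If $h'<384R_X\rho$, then $\rho^\alpha\le S^2/\bar T$ gives
\[
\frac{h^{1+\alpha}}{Sh'^2}\le\frac{\chi_{i+1}h'^\alpha}{Sh'}\le(384R_X)^\alpha\frac{r_{i+1}}{h'}.
\]
Finally $T^{-2}\le r_{i+1}/h'$, which completes the induction.

We have $\Gamma_i\le CM$ for $i<M$, and $T\eps_{M-1}^{1+\alpha}=K\Lambda S\chi_{M-1}$ with $\chi_{M-1}\le T^{(4/5)^{M-1}}$. The theorem follows from Lemma~\ref{lem:regret}. \qed

\subsection{Proof of Theorem~\ref{thm:nopilot}}

\paragraph{The exponents}
Let $Q_M$ be the denominator of $\tau_M$ in \eqref{eq:theta}. The identities $3\gamma=1+\alpha$ and $\gamma^j=1-(1-\gamma)G_j$ give
\begin{equation}\label{eq:ident}
\tau_M-\frac12=\frac{1-\alpha G_{M-2}}{2Q_M},\qquad \tau_M-\beta_M=\frac{\gamma^{M-1}(\alpha G_{M-1}-1)}{G_MQ_M}.
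\end{equation}
Hence $\theta_M=\max\{\beta_M,\tau_M,1/2\}$. The same identities give $1+(1+\alpha)\tilde e_{M-1}=1/\tau_M$ and
\begin{equation}\label{eq:etilde}
x\le\tilde e_j\iff x\le\frac{G_{j-1}}3+\gamma^{j-1}\,\frac{1-\alpha x}2.
\end{equation}
Since also $1+\gamma G_{M-1}=1/\beta_M$, we get $1+(1+\alpha)e_{M-1}=1/\theta_M$. Therefore $T\eps_{M-1}^{1+\alpha}=K\Lambda S$. By Lemma~\ref{lem:regret}, it suffices to prove
\begin{equation}\label{eq:target}
q_i(h)\le15M\eps_i^{1+\alpha}/h\qquad\text{for }h=S^{-y},\ 0\le y\le e_i,
\end{equation}
for each $i\ge1$ with $t_i<T$. We apply Lemma~\ref{lem:step} along a chain of levels that depends on $i$ and $y$.

\paragraph{A reference chain}
Put $m=\alpha e_i\le\alpha/(1+\alpha)\le1/2$. Define the increasing sequence
\[
\bar x_0=0,\qquad \bar x_1=\min\{1/3,(1-m)/2\},\qquad \bar x_{j+1}=1/3+\gamma\bar x_j\quad(j\ge1).
\]
For $j\ge1$ we have $\bar x_j=G_{j-1}/3+\gamma^{j-1}\bar x_1$. Then $e_i\le G_i/3$ and \eqref{eq:etilde} give $\bar x_i\ge e_i$. Moreover, for all $j\ge0$,
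\begin{equation}\label{eq:chain}
1+(1+\alpha)\bar x_j-3\bar x_{j+1}\ge0,\qquad 1+(1+\alpha)\bar x_j-2\bar x_{j+1}\ge m.
\end{equation}
Only the second inequality for $j\ge1$ needs an argument. Its left side equals $\bar x_{j+1}\ge\bar x_2$. Since $\bar x_1\ge\min\{1/3,1/(2+2\alpha)\}$, there are two cases. If $m\le1/3$, then $\bar x_2\ge1/3\ge m$. Otherwise $\bar x_1=(1-m)/2\ge1/(2+2\alpha)$, so $\bar x_2\ge1/2\ge m$.

\paragraph{Scaling the chain}
Let $\varsigma=y/\bar x_i\le y/e_i\le1$, $x_j=\varsigma\bar x_j$ and $h_j=S^{-x_j}$. Then $1=h_0\ge h_1\ge\dots\ge h_i=h$.

For $1\le j\le i$ we have $x_j\le\bar x_j\le G_j/3$ and $x_j\le e_i\le1/(1+\alpha)$. Since $\alpha x_j\le m$, also
\[
x_j\le\bar x_j\le G_{j-1}/3+\gamma^{j-1}(1-\alpha x_j)/2.
\]
By \eqref{eq:etilde}, $x_j\le e_j$. Thus $h_j\ge\eps_j$ for all $0\le j\le i$.

The first inequality in \eqref{eq:chain} gives $1+(1+\alpha)x_j-3x_{j+1}\ge1-\varsigma\ge0$, that is, $h_j^{1+\alpha}\le Sh_{j+1}^3$. The second gives
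\[
1+(1+\alpha)x_j-2x_{j+1}\ge1-\varsigma(1-m)\ge1-\frac y{e_i}(1-\alpha e_i)\ge(1+\alpha)e_i-y.
\]
In the last step, the difference between the two sides is $(1-y/e_i)(1-(1+\alpha)e_i)\ge0$. Hence $h_j^{1+\alpha}/(Sh_{j+1}^2)\le\eps_i^{1+\alpha}/h$. Also $T^{-2}\le1/S\le\eps_i^{1+\alpha}/h$. Lemma~\ref{lem:step} now yields
\[
q_{j+1}(h_{j+1})\le(1+2/M)\,q_j(h_j)+2\eps_i^{1+\alpha}/h\qquad(0\le j<i).
\]
Since $q_0(h_0)=0$ and $2(1+2/M)^M\le15$, this proves \eqref{eq:target}. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

The matching rates follow directly from Theorems~\ref{thm:lower}, \ref{thm:pilot} and \ref{thm:nopilot}, using $\beta_M\ge1-\gamma$ in (iii). Note that $M=2$ is never transitional, and that $\alpha G_2=\alpha(4+\alpha)/3$ equals $1$ at $\alpha=\sqrt7-2$.

Suppose that $M\ge4$ is transitional. Then $\alpha G_2<1<\alpha/(1-\gamma)$, so $1/2<\alpha<\sqrt7-2$. Let $\delta=\tau_M-\max\{\beta_M,1/2\}$ be the difference between the exponents. By \eqref{eq:ident},
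\[
\delta\,Q_M(2+G_M\gamma^{1-M})\le(1-\alpha G_{M-2})+(\alpha G_{M-1}-1)=\alpha\gamma^{M-2}.
\]
Here $\alpha<0.65$, $\gamma<0.55$, $Q_M>4$ and $G_M\gamma^{1-M}\ge\sum_{l=0}^3\gamma^{-l}>12$. Thus $\delta<0.65\cdot0.55^2/56<0.004$. \qed

\subsection{Supporting Lemmas}

In the first two lemmas, the observations $(X_t,A_t,Y_t)_{t\le2n}$ are i.i.d.\ with action probabilities $p(k\mid x)$, and $2n\le T$. The vector $v_0$ is a point of $\cN$ nearest to $\beta_0$.

\begin{lemma}[Valid bands]\label{lem:valid}
There is an event $\mathcal E$, determined by the first $n$ observations and of probability at least $1-T^{-4}$, on which $g^{(k)}(x)\in I_{v_0}(x,k)\cap I_\pil(x,k)$ for all $k$ and all $x$ in the support of $\P_X$.
\end{lemma}

\begin{proof}
The bands do not change when $v$ is replaced by $-v$, so we may assume $\|\beta_\pil-\beta_0\|\le\sqrt2\rho$. Both relevant pairs $(v,\zeta)$ then satisfy
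\begin{equation}\label{eq:tol}
|(v-\beta_0)^\top(x-x')|\le\zeta\qquad(\|x\|,\|x'\|\le R_X).
\end{equation}
Hence $|g^{(k)}(X_t)-g^{(k)}(x)|\le w+2\zeta$ for every $t$ in a window.

Condition on $(X_t,A_t)_{t\le n}$. For a fixed $v$, a window consists of the observations of one arm whose projections lie in an interval, so there are at most $n^2$ distinct nonempty windows. By Hoeffding's inequality, the average reward in a window $\mathcal S$ deviates from its conditional mean by more than $\sqrt{\lambda/|\mathcal S|}$ with probability at most $2e^{-\lambda/2}=2T^{-6}$. A union bound over the two directions gives $4n^2T^{-6}\le T^{-4}$.
\end{proof}

\begin{lemma}[Aggregation of bands]\label{lem:agg}
Conditionally on the first $n$ observations, on $\mathcal E$,
\[
\E\sum_knp(k\mid X)\dist\big(\tilde g^{(k)}(X),I_{v_0}(X,k)\big)^2\le16\log|\cN|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:balance} the total weight never changes, so $W_{2n+1}(v_0)\le|\cN|$. Put $d_t=D_{v_0}(\hat y_t;X_t,A_t)$. The interval $I_{v_0}(X_t,A_t)$ contains $g^{(A_t)}(X_t)$, so $d_t\{g^{(A_t)}(X_t)-\hat y_t\}\ge d_t^2$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $|Y_t-\hat y_t|\le2$,
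\[
\log|\cN|\ge\sum_{t>n}\E\log\big\{1+\tfrac18d_t(Y_t-\hat y_t)\big\}\ge\Big(\frac18-\frac1{16}\Big)\sum_{t>n}\E d_t^2.
\]
The function $y_t$ is independent of $(X_t,A_t)$, so
\[
\E d_t^2=\E\sum_kp(k\mid X)\dist\big(y_t(X,k),I_{v_0}(X,k)\big)^2.
\]
The squared distance to an interval is convex, and Jensen's inequality completes the proof.
\end{proof}

The next lemma is a standard one-dimensional maximal inequality, of the kind known as a Solyanik estimate.

\begin{lemma}[Covering]\label{lem:cover}
Every Borel set $B\subset\R^d$ is contained in a Borel set $B^+$ with $\P_X(B^+)\le(1+2/M)\P_X(B)$ and the following property. If $x\notin B^+$ and $I$ is a bounded open interval containing $x^\top\beta_0$, then
\[
\P(U\in I,\ X\notin B)\ge\P(U\in I)/(M+1).
\]
\end{lemma}

\begin{proof}
Let $O$ be the union of the bounded open intervals that violate the inequality, and put $B^+=B\cup\{x:x^\top\beta_0\in O\}$. Each such interval satisfies $\P(U\in I,X\notin B)\le\P(U\in I,X\in B)/M$. A compact set $O'\subset O$ has a finite cover by these intervals, and a minimal subcover covers no point more than twice. Summing over that subcover gives $\P(U\in O',X\notin B)\le2\P_X(B)/M$. Now let $O'$ increase to $O$.
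\end{proof}

\begin{lemma}[From error tails to regret]\label{lem:regret}
Let $\Gamma\ge1$. Suppose that $q_i(h)\le\Gamma\eps_i^{1+\alpha}/h$ for all $h\in[\eps_i,1]$ and all $i$ with $t_i<T$. Then
\[
\cR_T\le C\Gamma(\log T)\big\{MK\Lambda S+T\eps_{M-1}^{1+\alpha}\big\}.
\]
\end{lemma}

\begin{proof}
In batch $i+1$, the expected regret at $x$ is at most $2\max_k\Delta_k(x)\pi_{i,k}(x)$, because the greedy arm has $\pi_{i,k}(x)=1$. Consider an arm with $\Delta_k>0$, so that $\Delta_k\ge\Delta>0$. There are three cases.
\begin{itemize}
\item If $\Delta_k\le8\eps_i$, then $\Delta_k\le64\eps_i^{1+\alpha}(\Delta_k\vee\eps_i)^{-\alpha}$.
\item If $\Delta_k>8\eps_i$ and $\Delta_k\ge8Z_i$, then $\hat\Delta_{i,k}\ge\Delta_k/2$ by \eqref{eq:gaps}, so $\Delta_k\pi_{i,k}\le4\eps_i^{1+\alpha}\Delta_k^{-\alpha}$.
\item Otherwise $8\eps_i<\Delta_k<8Z_i$.
\end{itemize}
Hence
\[
\max_k\Delta_k\pi_{i,k}\le64\eps_i^{1+\alpha}(\Delta\vee\eps_i)^{-\alpha}\one\{\Delta>0\}+8Z_i\one\{Z_i>\eps_i\}.
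\]
Assumption~\ref{a:margin} holds for all $\delta>0$ with the constant $D_0\vee\delta_0^{-\alpha}$. Summing over dyadic ranges of $\Delta$, the first term has expectation at most $C\eps_i^{1+\alpha}\log T$. For the second term,
\[
\E\big[Z_i\one\{Z_i>\eps_i\}\big]=\eps_iq_i(\eps_i)+\int_{\eps_i}^2q_i(h)\,dh\le\Gamma\eps_i^{1+\alpha}(2+\log T).
\]
So each round of batch $i+1$ costs at most $C\Gamma\eps_i^{1+\alpha}\log T$. This batch has at most $4K\Lambda S\eps_i^{-(1+\alpha)}$ rounds if $i\le M-2$, and at most $T$ rounds if $i=M-1$. Summing over the batches proves the lemma.
\end{proof}

\end{document}
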